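\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\D}[2]{\mathsf{D}(#1\|#2)}
\newcommand{\Dm}[2]{\mathsf{D}_{\max}(#1\|#2)}
\newcommand{\wto}{\overset{w}{\longrightarrow}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fB}{\mathfrak{B}}

\title{Limit Distributions for Quantum Relative Entropy in Any Dimension and without Support Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
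\maketitle

\begin{abstract}
Sreekumar and Berta determined the limit distributions of plug-in estimators of quantum relative entropy. Their theorem requires the estimates to lie in the supports of the true states. Its infinite-dimensional version also requires a norm that excludes every finite-rank estimate of an infinite-rank state. We remove both restrictions. For estimators converging in trace norm on a separable Hilbert space, we give necessary and sufficient conditions for the limit laws under the alternative and the null. The first limit acquires a new term, the relative entropy of the fluctuations on the kernel. When the likelihood ratios are bounded above and below, trace-norm convergence is the only hypothesis needed. We also prove a dimension-free bound on the linearization error and, in finite dimensions, find the logarithmic rates that appear at singular states. As applications, we show that Pauli tomography has a non-Gaussian limit at rate $\sqrt n/\log n$ at singular states, and we give exact moment criteria for averages of independent random states in infinite dimensions.
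\end{abstract}
\begin{IEEEkeywords}
Quantum relative entropy, limit distribution, hockey-stick divergence, singular states, quantum state tomography
\end{IEEEkeywords}

\section{Introduction}
A common way to estimate the quantum relative entropy $\D{\rho}{\sigma}$ is to reconstruct the two states and evaluate the divergence at the estimates $\rho_n,\sigma_n$. Error bars and tests for this procedure rest on the limit law of its error. Suppose that, for some $r_n\to\infty$,
\begin{equation}
(L_{1,n},L_{2,n}):=\big(r_n(\rho_n-\rho),\,r_n(\sigma_n-\sigma)\big)\wto(L_1,L_2)\quad\text{in trace norm}.\label{eq:conv}
\end{equation}
Sreekumar and Berta \cite[Theorem 1]{SB} proved that, in finite dimensions,
\begin{equation}
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)\wto\Tr\big[L_1(\log\rho-\log\sigma)-\rho D[\log\sigma](L_2)\big],\label{eq:SB}
\end{equation}
and that $r_n^2\D{\rho_n}{\sigma_n}$ has a quadratic limit when $\rho=\sigma$. Here $D[\log\sigma]$ is the Fr\'echet derivative of the logarithm. Both statements assume the support inclusions
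\begin{equation}
\rho_n\ll\sigma_n\ll\sigma,\qquad\rho_n\ll\rho\ll\sigma.\label{eq:supp}
\end{equation}

Two natural situations are left out. First, if $\rho$ is singular, \eqref{eq:supp} asks the estimator to know its kernel exactly, so tomography of an unknown pure state is not covered. Second, the infinite-dimensional version \cite[Theorem 9]{SB} assumes that $L_{1,n}\rho^{-1}$ converges in trace norm. This operator is never trace class if $\rho$ has infinite rank and $\rho_n$ has finite rank. In both situations there are eigenvalues at or near zero, where Taylor expansion of the logarithm breaks down.

We work instead with Frenkel's formula \cite{Frenkel}, which expresses relative entropy as an integral of hockey-stick divergences. Each of these is convex and Lipschitz in trace norm, whatever the spectra. The linearization error becomes the integral of a nonnegative function, and \eqref{eq:conv} alone determines the limit of this integral over bounded intervals. This leads to
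\begin{equation}
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)\wto\ell(L_1,L_2)+\D{QL_1Q}{QL_2Q},\label{eq:intro}
\end{equation}
where $\ell$ extends the linear functional in \eqref{eq:SB} and $Q$ projects onto $\ker\sigma$.

Theorem \ref{thm:main} gives Lindeberg-type conditions that are necessary and sufficient for this limit and for its null counterpart, on any separable Hilbert space. Theorem \ref{thm:suff} verifies them under simple hypotheses. For instance, \eqref{eq:intro} follows from \eqref{eq:conv} whenever $c^{-1}\sigma_n\le\rho_n\le c\sigma_n$. The one-sample null limit needs only convergence in the norm that appears in the limit itself. Theorem \ref{thm:suff} contains Theorems 1 and 9 of \cite{SB}. At singular states the Lindeberg conditions can fail, and Theorem \ref{thm:sing} then gives finite-dimensional limits at the rates $r_n/\log r_n$ and $r_n^2/\log r_n$.

We give two applications. The Pauli tomography estimator of \cite{SB} is asymptotically normal at full-rank states, and we show that both its rate and the form of its limit change at singular states. For averages of independent random states whose mean satisfies $\Tr\sqrt\rho<\infty$, we show that asymptotic normality is equivalent to finiteness of a single variance.

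\subsection{Related Work}
For classical distributions, limit laws for the plug-in entropy were obtained in \cite{AK,ZZ}. Those for $f$-divergences were obtained in \cite{SGK} through Hadamard differentiability in suitably chosen normed spaces. The closest quantum result is \cite{SB}, and we know of no later weakening of its hypotheses. Estimation by collective measurements is studied in \cite{Hayashi,DWC}. Error bounds for the entropy of empirical covariance operators appear in \cite{Bach}.

Grace and Guha \cite{GG} derived deterministic finite-dimensional expansions for perturbations that enlarge the support of a state. They treat the entropy, and the relative entropy of two perturbations of the same state. In those cases, their expansions already contain the kernel terms in \eqref{eq:intro} and in Theorem \ref{thm:sing}(i).

Frenkel's formula was extended to infinite dimensions by Jen\v{c}ov\'a \cite{Jencova}, and it is used in \cite[Appendix B]{SB} for a continuity estimate. Hirche and Tomamichel \cite{HT} built a theory of $f$-divergences on it, which includes the finite-dimensional form of \eqref{eq:bkm} below. Layer cake formulas for $D[\log\sigma]$ and $\log\rho-\log\sigma$ are due to \cite{CL,LHC}. Differentiation of Frenkel's formula under the integral sign was carried out for positive definite matrices in \cite{CGLL}. We build on these ideas. The work here lies in controlling the remainder for general random perturbations, without a spectral gap or a bound on the dimension.

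\subsection{Paper Organization}
Section \ref{sec:prelim} sets up the integral representations. Section \ref{sec:main} states the limit theorems, Section \ref{sec:app} applies them, and Section \ref{sec:concl} lists some open questions. Proofs are in Section \ref{sec:proofs}, except for those of four auxiliary lemmas, which are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\HH$ be a separable complex Hilbert space, and let $\fT$ be the space of self-adjoint trace-class operators on $\HH$ with the trace norm $\|\cdot\|_1$. A state is a positive element of $\fT$ with unit trace. We write $A\ll B$ for inclusion of supports, $Z_\pm$ for positive and negative parts, and $\{Z>0\}$ for the spectral projection of $Z$ on $(0,\infty)$. Logarithms and inverses are taken on the support and are zero on the kernel. The function
\begin{equation}
\psi(Z):=\Tr Z_+=\max_{0\le M\le I}\Tr[MZ]\label{eq:psi}
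\end{equation}
is monotone, positively homogeneous, subadditive and $1$-Lipschitz on $\fT$.

Throughout, $\rho$ and $\sigma$ are states with $\D{\rho}{\sigma}<\infty$. The projections onto $\ker\rho$ and $\ker\sigma$ are $N$ and $Q$, so $Q\le N$.

\subsection{Weak Convergence}
We denote weak convergence by $\wto$. Random variables may equal $+\infty$, and $U_n=O_P(1)$ means that $\lim_{m\to\infty}\limsup_n\PP(|U_n|>m)=0$. An array of $[0,\infty]$-valued variables $T_{n,K}$ is \emph{negligible} if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\PP(T_{n,K}>\epsilon)=0\quad\text{for every }\epsilon>0.
\]
We use the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}. It says that if $X_n\wto X$ in a separable metric space, and $g_n(x_n)\to g(x)$ whenever $x_n\to x$, then $g_n(X_n)\wto g(X)$.

\subsection{Quantum Information Measures}
For positive $A,B\in\fT$ we use Lindblad's relative entropy \cite{Lindblad},
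\[
\D{A}{B}=\Tr[A\log A-A\log B-A+B]\in[0,\infty],
\]
which is infinite unless $A\ll B$. It is the increasing limit of its values on finite-dimensional compressions, and it is jointly convex and lower semicontinuous. We also write $\Dm{A}{B}=\inf\{m:A\le e^mB\}$.

Frenkel's formula \cite[Theorem 6]{Frenkel}, \cite{Jencova} states, after a change of variable, that
\begin{equation}
\D{A}{B}=\int_\RR h_x(A,B)\,dx,\qquad h_x(A,B):=\psi\big(\sgn(x)(A-e^xB)\big).\label{eq:frenkel}
\end{equation}
For $x<0$, the quantity $e^{-x}h_x(A,B)=\psi(B-e^{-x}A)$ is nondecreasing in $x$. Hence
\begin{equation}
\int_{-\infty}^{-a}h_x(A,B)\,dx\le h_{-a}(A,B)\le\int_{-a}^{1-a}h_x(A,B)\,dx,\qquad a\ge1.\label{eq:lower}
\end{equation}
Donald's identity \cite[Lemma 4]{HS} states that, for a random state $\xi$ and a state $\omega$,
\begin{equation}
\EE\,\D{\xi}{\omega}=\EE\,\D{\xi}{\EE\xi}+\D{\EE\xi}{\omega}.\label{eq:donald}
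\end{equation}

Let $\lambda_i$ be the positive eigenvalues of $\rho$, with orthonormal eigenvectors $v_i$. The Bogoliubov--Kubo--Mori (BKM) norm of $X\in\fT$ is given by
\[
\|X\|_\rho^2:=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,|\langle v_i,Xv_j\rangle|^2
\]
if $XN=0$, and is infinite otherwise. The quotient means $1/\lambda_i$ when $\lambda_i=\lambda_j$. In finite dimensions with $\rho>0$, we have $\|X\|_\rho^2=\Tr[XD[\log\rho](X)]$.

\begin{lemma}[BKM norm]\label{lem:bkm}
Put $k_u(X):=\psi(\sgn(u)(X-u\rho))$. For every $X\in\fT$,
\begin{equation}
\tfrac12\|X\|_\rho^2=\int_\RR k_u(X)\,du.\label{eq:bkm}
\end{equation}
If $\|X\|_\rho<\infty$ and $0\le M\le I$, then $|\Tr[MX]|\le\|X\|_\rho\sqrt{\Tr[M\rho]}$. Every state $A$ satisfies $\D{A}{\rho}\le e\|A-\rho\|_\rho^2$.
\end{lemma}
The last bound is known with a better constant \cite{GR}. By the lemma, $\fB_\rho:=\{X\in\fT:\|X\|_\rho<\infty\}$ is a separable Hilbert space continuously embedded in $\fT$, and $\|\cdot\|_\rho$ is lower semicontinuous on $\fT$.

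\subsection{The Linear Term and the Remainder}
Let $\Pi_x:=\{\sgn(x)(\rho-e^x\sigma)>0\}$. For $X,Y\in\fT$ put
\[
\ell_x(X,Y):=\sgn(x)\Tr[\Pi_x(X-e^xY)],\qquad\ell(X,Y):=\int_\RR\ell_x(X,Y)\,dx.
\]
We say that $\ell(X,Y)$ is \emph{defined} if this integral converges absolutely. For $A,B\in\fT$ put
\begin{equation}
\Delta_x(A,B):=h_x(A,B)-\ell_x(A,B)=\max_{0\le M\le I}\sgn(x)\Tr[(M-\Pi_x)(A-e^xB)].\label{eq:Delta}
\end{equation}
This function is nonnegative, convex and zero at $(\rho,\sigma)$. Since $\|M-\Pi_x\|_\infty\le1$, it satisfies
\begin{equation}
|\Delta_x(A,B)-\Delta_x(A',B')|\le\|A-A'\|_1+e^x\|B-B'\|_1.\label{eq:lip}
\end{equation}
Write $R_K(A,B):=\int_{|x|>K}\Delta_x(A,B)\,dx$ and $R:=R_0$. For $A,B\ge0$, \eqref{eq:frenkel} gives the exact decomposition
\begin{equation}
\D{A}{B}-\D{\rho}{\sigma}=\ell(A-\rho,B-\sigma)+R(A,B)\label{eq:exact}
\end{equation}
whenever the linear term is defined. It is defined, in particular, when $\D{A}{B}$ and $R(A,B)$ are finite. If $\rho=\sigma$, then $\Pi_x=0$, so $\ell=0$ and $\Delta_x=h_x$.

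\begin{lemma}[Linear term]\label{lem:lin}
The following hold.
\begin{enumerate}[(i)]
\item If $A$ is a state with $\D{A}{\sigma}<\infty$, then $R(A,\sigma)=\D{A}{\rho}$. When this is finite,
\[
\ell(A-\rho,0)=\D{A}{\sigma}-\D{A}{\rho}-\D{\rho}{\sigma}.
\]
\item If $\Dm{\rho}{\sigma}<\infty$, then $\Gamma:=\int_0^\infty(\sigma+sI)^{-1}\rho\,(\sigma+sI)^{-1}ds$ converges weakly to a bounded operator, and $\ell(0,Y)=\Tr[Y(I-Q-\Gamma)]$ for all $Y\in\fT$.
\end{enumerate}
\end{lemma}
The expression in (i) equals $\Tr[(A-\rho)(\log\rho-\log\sigma)]$ whenever the individual traces are finite. In (ii), $\Tr[Y\Gamma]$ is $\Tr[\rho D[\log\sigma](Y)]$. Thus $\ell$ extends the functional in \eqref{eq:SB}.

\section{Main Results}\label{sec:main}
In this section $\rho_n,\sigma_n$ are random states satisfying \eqref{eq:conv}. They need not be independent. The one-sample case is $\sigma_n=\sigma$. The operators $QL_1Q$ and $QL_2Q$ are positive, being limits of $r_nQ\rho_nQ$ and $r_nQ\sigma_nQ$.

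\subsection{Quantum Relative Entropy in Arbitrary Dimension}
\begin{theorem}[Necessary and sufficient conditions]\label{thm:main}
The following hold.
\begin{enumerate}[(i)]
\item (Two-sample alternative) Suppose that $\ell(L_{1,n},L_{2,n})$ is defined with probability tending to one and converges weakly, jointly with \eqref{eq:conv}, to a real random variable $Z$. Then
\begin{equation}
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)\wto Z+\D{QL_1Q}{QL_2Q}\label{eq:alt}
\end{equation}
holds with an a.s.\ finite limit if and only if $r_nR_K(\rho_n,\sigma_n)$ is negligible.
\item (Two-sample null) Let $\rho=\sigma$. Then
\begin{equation}
r_n^2\,\D{\rho_n}{\sigma_n}\wto\tfrac12\|L_1-L_2\|_\rho^2\label{eq:null}
\end{equation}
holds with an a.s.\ finite limit if and only if $r_n^2R_{K/r_n}(\rho_n,\sigma_n)$ is negligible.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{pf:main}. The variable $x$ in \eqref{eq:frenkel} is a threshold for the log-likelihood ratio. As in Lindeberg's theorem, the conditions say that thresholds far beyond the natural scale contribute nothing. Part (i) also applies when $\rho=\sigma$, with $Z=0$. Fluctuations on the kernel can therefore lower the null rate from $r_n^2$ to $r_n$.

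The next theorem, proved in Section \ref{pf:suff}, gives hypotheses that can be checked directly. Put
\[
M_n:=\min\{\Dm{\rho_n}{\sigma_n},\,\Dm{\rho}{\sigma_n}\}.
\]

\begin{theorem}[Verifiable conditions]\label{thm:suff}
The following hold.
\begin{enumerate}[(i)]
\item (Two-sample alternative) The convergence \eqref{eq:alt} holds, with $Z=\ell(L_1,L_2)$ and a finite limit, under either of these conditions:
\begin{enumerate}[(a)]
\item $\Dm{\rho_n}{\sigma_n}=O_P(1)$ and $\Dm{\sigma_n}{\rho_n}=O_P(1)$;
\item $M_n=O_P(1)$ and $\|L_{1,n}\|_\rho=O_P(1)$.
\end{enumerate}
Moreover, $r_nR_K(\rho_n,\sigma_n)$ is negligible whenever $M_n=O_P(1)$ and $r_n\D{\rho_n}{\rho}\to0$ in probability.
\item (Two-sample null) Let $\rho=\sigma$, and suppose that \eqref{eq:conv} holds in $\fB_\rho\times\fB_\rho$. Then \eqref{eq:null} holds if and only if
\begin{equation}
r_n^2\int_2^\infty\Tr(\rho_n-e^x\sigma_n)_+\,dx\to0\quad\text{in probability}.\label{eq:uppertail}
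\end{equation}
This is the case if $M_n=O_P(1)$, and hence always in the one-sample case.
\end{enumerate}
\end{theorem}
Condition (a) involves no weighted norm and no relation between the supports of the estimates and those of the true states. It holds, for example, if $\rho_n$ and $\sigma_n$ are outputs of a locally private channel $\Phi$, meaning that $\Phi(\omega)\le e^\varepsilon\Phi(\omega')$ for all states $\omega,\omega'$.

Condition \eqref{eq:uppertail} is not automatic. Let $\rho_n=\rho$ have infinite rank, and obtain $\sigma_n$ by moving almost all of an eigenvalue of size $o(r_n^{-2})$ to the largest eigenvalue. Then $\|L_{2,n}\|_\rho\to0$, while $\D{\rho_n}{\sigma_n}$ can be made arbitrarily large.

\begin{remark}[Comparison with \cite{SB}]
In finite dimensions, \eqref{eq:conv} and \eqref{eq:supp} imply that $L_{1,n}$ and $L_{2,n}$ converge in $\fB_\rho$ and $\fB_\sigma$, and that $M_n=O_P(1)$. So Theorem \ref{thm:suff} contains \cite[Theorem 1]{SB}.

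It also contains \cite[Theorem 9]{SB}. That result assumes convergence in the norms $\|X\rho^{-1}\|_1$ and $\|Y\sigma^{-1}\|_1$ and, under the alternative, a bound on $\|\rho_n\sigma_n^{-1}\|_\infty$. If $XN=0$ and $\|X\rho^{-1}\|_\infty\le c$, then $X^2\le c^2\rho^2$, so $|X|\le c\rho$. Hence $k_u(X)\le(c-|u|)_+$, and \eqref{eq:bkm} gives $\|X\|_\rho\le\sqrt2\,\|X\rho^{-1}\|_1$. The same operator inequality bounds $\Dm{\rho_n}{\sigma_n}$ under the alternative. Under the null it gives $\rho\le2\sigma_n$ with probability tending to one.\footnote{As printed, the null limit in \cite[Eq.~(10)]{SB} simplifies to $\frac12(\|L_1\|_\rho^2-\|L_2\|_\rho^2)$. This is a slip in the last step of that derivation. The preceding integral expression there, and the commutative formula \cite[Eq.~(12)]{SB}, both agree with \eqref{eq:null}.}
\end{remark}

The remainder also admits a non-asymptotic bound, proved in Section \ref{pf:finite}.
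\begin{prop}[Dimension-free linearization error]\label{prop:finite}
Let $A,B$ be states with $A\le cB$, and let $\rho\le c\sigma$. If $\D{A}{\rho}$ and $\D{B}{\sigma}$ are finite, then
\[
0\le\D{A}{B}-\D{\rho}{\sigma}-\ell(A-\rho,B-\sigma)\le\Big(\sqrt{\D{A}{\rho}}+\sqrt{c\,\D{B}{\sigma}}\Big)^2.
\]
\end{prop}
No eigenvalue enters this bound, so it also applies when the states and the dimension vary with $n$. The right side cannot be multiplied by a constant below one. Indeed, take $\rho=\sigma>0$ in finite dimensions, $A=\rho+tX$, $B=\rho-tX$, and the smallest admissible $c$. The ratio of the two sides then tends to one as $t\to0$.

\subsection{Singular States in Finite Dimensions}
We next describe what happens when the tails are not negligible. Let $\dim\HH=d<\infty$ and put
\[
\ell_0(X,Y):=\Tr[X(\log\rho-\log\sigma)]-\Tr[Y\Gamma],\qquad G_n:=-\frac{\log\sigma_n}{\log r_n}.
\]
Thus $\ell_0(L_1,L_2)$ is the right side of \eqref{eq:SB}. The operator $G_n$ records the orders of the eigenvalues of $\sigma_n$ as powers of $r_n^{-1}$.

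\begin{theorem}[Limit distributions at singular states]\label{thm:sing}
Let $d<\infty$ and $\D{\rho_n}{\sigma_n}<\infty$ a.s. Put $A:=NL_1N$ and $C:=QL_2Q$.
\begin{enumerate}[(i)]
\item If $\sigma>0$, or more generally if $C$ is a.s.\ invertible on $\ker\sigma$, then
\[
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)+r_n\log r_n\,\Tr[(N-Q)\rho_n]\wto\ell_0(L_1,L_2)+\Tr[A(\log A-\log C-I)].
\]
\item If $(L_{1,n},L_{2,n},G_n)\wto(L_1,L_2,G)$, then
\[
\frac{r_n}{\log r_n}\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)\wto\Tr[L_1(G-N)].
\]
\item In the setting of (ii), let $\rho=\sigma$ have rank $k$. Suppose that $\rho_n$ has rank $k$ and that the $d-k$ smallest eigenvalues of $\sigma_n$ are $O_P(r_n^{-2})$. Then
\[
\frac{r_n^2}{\log r_n}\,\D{\rho_n}{\sigma_n}\wto\Tr\big[(L_1-L_2)\rho^{-1}(L_1-L_2)G\big].
\]
\end{enumerate}
\end{theorem}
Part (iii) shows that knowing the rank does not restore the null rate $r_n^2$: the error in the estimated support costs a logarithm. When $\sigma>0$, part (i) identifies the exact replacement for the hypothesis $\rho_n\ll\rho$. Section \ref{pf:sing} proves both the theorem and this consequence.

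\begin{cor}[Exact support condition]\label{cor:supp}
Let $d<\infty$ and $\sigma>0$. Then \eqref{eq:SB} holds if and only if $r_n\log r_n\,\Tr[N\rho_n]\to0$ in probability.
\end{cor}
Taking $\sigma_n=\sigma=I/d$ gives the corresponding statements for von Neumann entropy.

\section{Applications}\label{sec:app}
\subsection{Pauli Tomography at Arbitrary Rank}
Let $d$ be a power of two, and let $\gamma_1,\dots,\gamma_{d^2-1}$ be the non-identity Pauli operators. Measure each $\gamma_j$ on $n$ fresh copies of $\rho$, let $\hat s_j$ be the mean outcome, and put $\bar\rho_n=(I+\sum_j\hat s_j\gamma_j)/d$. Construct $\bar\sigma_n$ independently in the same way. With $\mathsf P$ the Hilbert--Schmidt projection onto the set of states, the estimators of \cite{SB} are
\[
\hat\rho_n=\mathsf P(\bar\rho_n),\qquad\hat\sigma_n=(1-n^{-1})\,\mathsf P(\bar\sigma_n)+I/(nd).
\]
For $\rho,\sigma>0$, the plug-in relative entropy is asymptotically normal at rate $\sqrt n$ \cite[Proposition 10]{SB}.

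Let $W_\rho=\sum_jZ_j\gamma_j$, where the $Z_j$ are independent centered normal variables with variances $(1-\Tr[\rho\gamma_j]^2)/d^2$. Define
\begin{equation}
V_\rho:=N(\mu I-W_\rho)N,\quad\text{where $\mu$ solves}\quad d\cdot\mu=\psi\big(N(\mu I-W_\rho)N\big).\label{eq:mu}
\end{equation}
The right side of this equation is nonnegative and has slope at most $\Tr N<d$ in $\mu$. So there is a unique solution, and it is nonnegative. Define $W_\sigma$ and $V_\sigma$ independently, with $(\sigma,Q)$ in place of $(\rho,N)$.

\begin{prop}[Tomography of singular states]\label{prop:pauli}
Let $\rho\ll\sigma$, and suppose that $|\Tr[\rho\gamma_j]|<1$ and $|\Tr[\sigma\gamma_j]|<1$ for every $j$. Put $E:=\{V_\sigma>0\}$. Then
\[
\frac{\sqrt n}{\log n}\big(\D{\hat\rho_n}{\hat\sigma_n}-\D{\rho}{\sigma}\big)\wto\tfrac12\Tr\big[(V_\rho)_-(Q+E-N)\big].
\]
If $\rho$ is singular, the limit equals zero with probability strictly between zero and one.
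\end{prop}
The proof is in Section \ref{pf:pauli}. The hypothesis says that no Pauli outcome is deterministic, which is true for almost every state of each rank. At such singular $\rho$, the error is not $O_P(n^{-1/2})$ and its limit is not normal.

\subsection{Averages of Random States}
Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed states on a separable Hilbert space, with mean $\rho$, and put $\rho_n=n^{-1}\sum_{i\le n}\xi_i$. Such averages arise in quantum trajectory simulation and as empirical covariance operators. If $\xi$ is pure, then $\rho_n$ has finite rank.

\begin{prop}[Exact moment criteria]\label{prop:iid}
The following hold.
\begin{enumerate}[(i)]
\item Suppose that $\sqrt n(\rho_n-\rho)$ converges weakly in trace norm, which is always the case if $\Tr\sqrt\rho<\infty$. Then $\EE\,\D{\rho_n}{\rho}=o(n^{-1/2})$, and $\zeta:=\ell(\xi-\rho,0)$ is a.s.\ defined and has mean zero. The sequence $\sqrt n\big(\D{\rho_n}{\sigma}-\D{\rho}{\sigma}\big)$ converges weakly in $\RR$ if and only if $\EE\zeta^2<\infty$. The limit is then centered normal with variance $\EE\zeta^2$.
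\item If $\EE\|\xi-\rho\|_\rho^2<\infty$, then $n\D{\rho_n}{\rho}\wto\frac12\|W\|_\rho^2$, where $W$ is the centered Gaussian element of $\fB_\rho$ with the covariance of $\xi$. Otherwise, $n\D{\rho_n}{\rho}\to\infty$ in probability.
\end{enumerate}
\end{prop}
The proof is in Section \ref{pf:iid}. Part (i) needs no bound on the likelihood ratio.

For an example of (ii), let $\xi$ project onto $\sum_j\sqrt{\lambda_j}e^{\mathrm{i}\phi_j}v_j$, with independent uniform phases $\phi_j$. Since the logarithmic mean dominates the geometric mean, $\|\xi-\rho\|_\rho^2\le(\Tr\sqrt\rho)^2$. So the null limit holds, for instance, for a thermal state of an oscillator, although every $\rho_n$ has finite rank.

\section{Concluding Remarks}\label{sec:concl}
The integral form of the remainder separates two effects. Bounded likelihood ratios are governed by the trace norm alone, and the remaining difficulty lies in the tails. This separation gave exact criteria for the null and alternative limits, with no assumption on supports or dimension.

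Theorem \ref{thm:sing} evaluates non-negligible tails only in finite dimensions. For infinite-rank states the resulting rates should depend on the decay of the spectrum, and we have not determined them. It would also be of interest to treat general von Neumann algebras, where Frenkel's formula is now available \cite{CFLS}, and the Petz and sandwiched R\'enyi divergences, which our argument does not cover.

\section{Proofs}\label{sec:proofs}
We use two more lemmas, both proved in the Appendix.

\begin{lemma}[Directional derivative]\label{lem:der}
For all but countably many $x\in\RR$, the following hold.
\begin{enumerate}[(i)]
\item If $0<t_n\to0$ and $(X_n,Y_n)\to(X,Y)$ in $\fT\times\fT$, then
\[
t_n^{-1}\Delta_x(\rho+t_nX_n,\sigma+t_nY_n)\to h_x(QXQ,QYQ).
\]
\item Let $A,B\ll\sigma$ be states and put $(\rho^t,\sigma^t):=(1-t)(\rho,\sigma)+t(A,B)$. As $t\downarrow0$,
\[
0\le t^{-1}\big[(1-t)h_x(\rho,\sigma)+t\,h_x(A,B)-h_x(\rho^t,\sigma^t)\big]\ \uparrow\ \Delta_x(A,B).
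\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Nonnegative remainders]\label{lem:prob}
Suppose that $U_n=U_{n,K}+T_{n,K}$ for each $K$, with $U_{n,K}$ real and $T_{n,K}\in[0,\infty]$. Suppose that $U_{n,K}\wto V_K$ in $\RR$ for each $K$, and that $V_K\uparrow V\le\infty$ a.s. Then $T_{n,K}$ is negligible if and only if $V<\infty$ a.s.\ and $U_n\wto V$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\noindent\textbf{Two-sample alternative:}
Outside an event of vanishing probability, \eqref{eq:exact} gives
\[
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)=\ell(L_{1,n},L_{2,n})+g_{n,K}(L_{1,n},L_{2,n})+r_nR_K(\rho_n,\sigma_n),
\]
where $g_{n,K}(X,Y):=\int_{-K}^Kr_n\Delta_x(\rho+X/r_n,\sigma+Y/r_n)\,dx$. By \eqref{eq:lip}, this integrand is at most $\|X\|_1+e^K\|Y\|_1$. Lemma \ref{lem:der}(i) and dominated convergence show that
\[
g_{n,K}(X_n,Y_n)\to\int_{-K}^Kh_x(QXQ,QYQ)\,dx\quad\text{whenever }(X_n,Y_n)\to(X,Y).
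\]
By the extended continuous mapping theorem,
\[
\ell(L_{1,n},L_{2,n})+g_{n,K}(L_{1,n},L_{2,n})\wto V_K:=Z+\int_{-K}^Kh_x(QL_1Q,QL_2Q)\,dx.
\]
By \eqref{eq:frenkel}, $V_K$ increases to the right side of \eqref{eq:alt}. Lemma \ref{lem:prob} completes the proof.

\medskip\noindent\textbf{Two-sample null:}
Here $\Delta_x=h_x$. Substituting $x=u/r_n$ in \eqref{eq:frenkel} and using the homogeneity of $\psi$, we get
\[
r_n^2\D{\rho_n}{\sigma_n}=\int_{-K}^K\psi\Big(\sgn(u)\big(L_{1,n}-L_{2,n}-r_n(e^{u/r_n}-1)\sigma_n\big)\Big)du+r_n^2R_{K/r_n}(\rho_n,\sigma_n).
\]
We have $\sup_{|u|\le K}\|r_n(e^{u/r_n}-1)\sigma_n-u\rho\|_1\to0$ in probability, and $\psi$ is Lipschitz. Hence the integral converges weakly to $\int_{-K}^Kk_u(L_1-L_2)\,du$. By \eqref{eq:bkm}, this increases to $\frac12\|L_1-L_2\|_\rho^2$, and Lemma \ref{lem:prob} applies again.\qed

\subsection{Proof of Theorem \ref{thm:suff}}\label{pf:suff}
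Note that $(\rho_n,\sigma_n)\to(\rho,\sigma)$ in probability and that the positive cone is closed. Hence $M_n=O_P(1)$ implies $\Dm{\rho}{\sigma}<\infty$, and (a) also implies $\Dm{\sigma}{\rho}<\infty$.

On the event $\{M_n\le m\}$, either $\rho_n\le e^m\sigma_n$ or $\rho\le e^m\sigma_n$. In both cases, monotonicity of $\psi$ gives
\begin{equation}
h_x(\rho_n,\sigma_n)\le h_{x-m}(\rho_n,\rho),\qquad x>m.\label{eq:shift}
\end{equation}

\noindent\textbf{Two-sample alternative:}
Assume (a). Then $\Pi_x=0$ for large $|x|$, so $\ell$ is a bounded linear functional on $\fT\times\fT$. For large $K$, we have $R_K(\rho_n,\sigma_n)=0$ on the event $e^{-K}\sigma_n\le\rho_n\le e^K\sigma_n$. Theorem \ref{thm:main}(i) therefore applies with $Z=\ell(L_1,L_2)$.

Next assume that $M_n=O_P(1)$ and $r_n\D{\rho_n}{\rho}\to0$ in probability. Fix $m\ge\Dm{\rho}{\sigma}$ and work on the event where $M_n\le m$ and $\D{\rho_n}{\rho}<\infty$. For $x>m$ we have $\Pi_x=0$, so \eqref{eq:shift} gives
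\[
\int_m^\infty\Delta_x(\rho_n,\sigma_n)\,dx\le\D{\rho_n}{\rho}.
\]
The bound \eqref{eq:shift} also holds with $\sigma$ in place of $\sigma_n$, and $h_x(\rho_n,\sigma)\le e^x$ for all $x$. Thus $\D{\rho_n}{\sigma}<\infty$. By \eqref{eq:lip} and Lemma \ref{lem:lin}(i),
\[
\int_{-\infty}^{-K}\Delta_x(\rho_n,\sigma_n)\,dx\le R(\rho_n,\sigma)+e^{-K}\|\sigma_n-\sigma\|_1=\D{\rho_n}{\rho}+e^{-K}\|\sigma_n-\sigma\|_1.
\]
For $K\ge m$ we conclude that
\[
r_nR_K(\rho_n,\sigma_n)\le2r_n\D{\rho_n}{\rho}+e^{-K}\|L_{2,n}\|_1.
\]
Since $\|L_{2,n}\|_1=O_P(1)$ and $m$ is arbitrarily large, the array is negligible.

Finally assume (b). Lemma \ref{lem:bkm} gives $r_n\D{\rho_n}{\rho}\le e\|L_{1,n}\|_\rho^2/r_n\to0$ in probability, so only the linear term remains to be checked. For $x<0$, the definition of $\Pi_x$ gives $\Tr[\Pi_x\rho]\le e^x\Tr[\Pi_x\sigma]\le e^x$. By Lemma \ref{lem:bkm}, for $K\ge\Dm{\rho}{\sigma}$,
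\begin{equation}
\int_{|x|>K}|\ell_x(X,Y)|\,dx\le2e^{-K/2}\|X\|_\rho+e^{-K}\|Y\|_1.\label{eq:lintail}
\end{equation}
Lower semicontinuity and the Portmanteau theorem give $\|L_1\|_\rho<\infty$ a.s. So $\ell(L_1,L_2)$ is a.s.\ defined, and $\ell(L_{1,n},L_{2,n})$ is defined with probability tending to one. The truncated functional $\int_{-K}^K\ell_x\,dx$ is continuous in trace norm, and the truncation error at $(L_{1,n},L_{2,n})$ is negligible by \eqref{eq:lintail}. By \cite[Theorem 3.2]{Bil}, $\ell(L_{1,n},L_{2,n})\wto\ell(L_1,L_2)$ jointly with \eqref{eq:conv}. Theorem \ref{thm:main}(i) applies.

\medskip\noindent\textbf{Two-sample null:}
Put $\theta_K(X):=\int_{|u|>K}k_u(X)\,du$. This is even in $X$, and it tends to zero as $K\to\infty$ for each $X\in\fB_\rho$. Subadditivity gives $k_u(X+Y)\le k_{u/2}(X)+k_{u/2}(Y)$, and therefore
\[
\theta_K(X+Y)\le2\theta_{K/2}(X)+\|Y\|_\rho^2.
\]
By covering with finitely many small balls, $\theta_K\to0$ uniformly on compact subsets of $\fB_\rho$. The sequences $L_{1,n}$ and $L_{2,n}$ are tight in $\fB_\rho$, so $\theta_K(L_{1,n})$ and $\theta_K(L_{2,n})$ are negligible.

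With $u=r_n\tanh(x/2)$, we have the identity
\[
r_n(\rho_n-e^x\sigma_n)=(L_{1,n}-u\rho)+e^x(-L_{2,n}-u\rho).
\]
Hence $r_nh_x(\rho_n,\sigma_n)\le k_u(L_{1,n})+e^xk_u(-L_{2,n})$. Also $r_n\,dx=2\cosh^2(x/2)\,du$. Fix $a\ge2$ and $K$. For large $n$ we have $K/r_n<1$ and $r_n\tanh(K/(2r_n))\ge K/3$, so
\[
r_n^2\int_{K/r_n<|x|\le a}h_x(\rho_n,\sigma_n)\,dx\le c_a\big(\theta_{K/3}(L_{1,n})+\theta_{K/3}(L_{2,n})\big),
\]
where $c_a=2e^a\cosh^2(a/2)$. By \eqref{eq:lower}, the integral over $x<-a$ obeys the same bound. Thus, for every $a\ge2$,
\begin{equation}
r_n^2R_{K/r_n}(\rho_n,\sigma_n)=r_n^2\int_a^\infty h_x(\rho_n,\sigma_n)\,dx+\text{a negligible array}.\label{eq:nullsplit}
\end{equation}
Taking $a=2$ and applying Theorem \ref{thm:main}(ii) proves the equivalence with \eqref{eq:uppertail}.

Suppose now that $M_n=O_P(1)$. Fix $m\ge1$ and take $a=m+1$. For $x>0$, we have $h_x(\rho_n,\rho)=k_{e^x-1}(\rho_n-\rho)\le k_x(\rho_n-\rho)$. On $\{M_n\le m\}$, \eqref{eq:shift} therefore bounds the first term on the right of \eqref{eq:nullsplit} by
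\[
r_n^2\int_1^\infty k_x(\rho_n-\rho)\,dx\le\theta_{r_n}(L_{1,n}),
\]
which tends to zero in probability. Since $m$ is arbitrary, the left side of \eqref{eq:nullsplit} is negligible.\qed

\subsection{Proof of Proposition \ref{prop:finite}}\label{pf:finite}
Fix $\delta>0$. For states $A,B$ put
\[
S:=\frac{A+\delta B}{1+\delta},\qquad F(A,B):=\D{A}{S}+\delta\,\D{B}{S}<\infty,\qquad w=w(x):=\frac{\delta}{\delta+e^x}.
\]
We first express $F$ through $h_x$. With $e^y=(1+\delta)(1-w)$, we have
\[
A-e^yS=w(A-e^xB),\qquad dy=w\,dx,\qquad\sgn y=\sgn x.
\]
With $e^z=(1+\delta)w/\delta$, we have
\[
\delta(B-e^zS)=-w(A-e^xB),\qquad dz=-(1-w)\,dx,\qquad\sgn z=-\sgn x.
\]
The functions $h_y(A,S)$ and $h_z(B,S)$ vanish outside the ranges of these substitutions. So \eqref{eq:frenkel} gives
\begin{equation}
F(A,B)=\int_\RR\big(w^2+w(1-w)\big)h_x(A,B)\,dx=\int_\RR w\,h_x(A,B)\,dx.\label{eq:F}
\end{equation}

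Now let $A,B$ be as in the proposition, so that $A,B\ll\sigma$. Take $\rho^t,\sigma^t$ from Lemma \ref{lem:der}(ii), and put $\omega=(\rho^t+\delta\sigma^t)/(1+\delta)$. Apply \eqref{eq:donald} to the ensemble with weights $1-t,t$ on $\rho,A$, first with reference state $\omega$ and then with reference state $\rho$. This gives
\[
(1-t)\D{\rho}{\omega}+t\,\D{A}{\omega}\le\D{\rho^t}{\omega}+t\,\D{A}{\rho}.
\]
The same bound holds with $(\sigma,B)$ in place of $(\rho,A)$. By \eqref{eq:donald} again, $F(A,B)\le\D{A}{\omega}+\delta\D{B}{\omega}$, and likewise for $F(\rho,\sigma)$. Combining these bounds,
\[
(1-t)F(\rho,\sigma)+tF(A,B)-F(\rho^t,\sigma^t)\le t\big(\D{A}{\rho}+\delta\,\D{B}{\sigma}\big).
\]
Divide by $t$ and let $t\downarrow0$. By \eqref{eq:F}, Lemma \ref{lem:der}(ii) and monotone convergence,
\[
\int_\RR w\,\Delta_x(A,B)\,dx\le\D{A}{\rho}+\delta\,\D{B}{\sigma}.
\]
For $e^x>c$ we have $\Delta_x(A,B)=0$, and for $e^x\le c$ we have $w\ge\delta/(\delta+c)$. Hence
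\[
0\le R(A,B)\le(1+c/\delta)\big(\D{A}{\rho}+\delta\,\D{B}{\sigma}\big).
\]
Take the infimum over $\delta$ and use \eqref{eq:exact}.\qed

\subsection{Proofs of Theorem \ref{thm:sing} and Corollary \ref{cor:supp}}\label{pf:sing}
It suffices to prove each limit along some further subsequence of an arbitrary subsequence. By the theorems of Prokhorov and Skorokhod, we may assume that all the tight sequences in the hypotheses converge almost surely. We then argue along a fixed sample path.

Let $\lambda$ be the smallest positive eigenvalue occurring in $\rho$ or $\sigma$. Let $N_n$ and $Q_n$ be the spectral projections of $\rho_n$ and $\sigma_n$ on $[0,\lambda/2)$. By the resolvent formula, $N_n=N+O(r_n^{-1})$ and $Q_n=Q+O(r_n^{-1})$. Since $N\rho=Q\rho=Q\sigma=0$, the operators $N_n\rho N_n$, $Q_n\rho Q_n$ and $Q_n\sigma Q_n$ are $O(r_n^{-2})$. Therefore
\begin{equation}
\begin{aligned}
A_n&:=r_nN_n\rho_nN_n=NL_{1,n}N+O(r_n^{-1}),\\
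B_n&:=r_nQ_n\rho_nQ_n=QL_{1,n}Q+O(r_n^{-1}),\\
C_n&:=r_nQ_n\sigma_nQ_n=QL_{2,n}Q+O(r_n^{-1}).
\end{aligned}\label{eq:blocks}
\end{equation}

Let $g(z)=0$ for $\operatorname{Re}z<\lambda/2$ and $g(z)=\log z$ for $\operatorname{Re}z>\lambda/2$. The function $f(\rho',\sigma'):=\Tr[\rho'(g(\rho')-g(\sigma'))]$ is analytic near $(\rho,\sigma)$, where its value is $\D{\rho}{\sigma}$. Its derivative there in the direction $(X,Y)$ is $\ell_0(X,Y)+\Tr[(I-N)X]$. For large $n$,
\[
\D{\rho_n}{\sigma_n}=f(\rho_n,\sigma_n)+\Tr[N_n\rho_n\log\rho_n]-\Tr[Q_n\rho_nQ_n\log\sigma_n].
\]
Expand $f$ to first order, and use $\Tr L_{1,n}=0$ and \eqref{eq:blocks}. This yields
\begin{align}
r_n\big(\D{\rho_n}{\sigma_n}-\D{\rho}{\sigma}\big)&=\ell_0(L_{1,n},L_{2,n})+\Tr[A_n\log A_n-A_n]\notag\\
&\quad-\log r_n\,\Tr A_n-\Tr[B_n\log\sigma_n]+O(r_n^{-1}).\label{eq:expand}
\end{align}

For (i), $C_n$ is eventually invertible on the range of $Q_n$. Hence $Q_n\log\sigma_n=\log C_n-Q_n\log r_n$, and $\log C_n=\log(C_n+I-Q_n)\to\log C$. Also, $\Tr[A_n-B_n]=r_n\Tr[(N-Q)\rho_n]+O(r_n^{-1})$. Since $A_n\to A$ and $B_n\to QAQ$, the claim follows from \eqref{eq:expand}.

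For (ii), $(I-Q_n)G_n\to0$, so $G=QGQ$. After division by $\log r_n$, the right side of \eqref{eq:expand} tends to $-\Tr A+\Tr[QL_1QG]=\Tr[L_1(G-N)]$.

For (iii), we have $A_n=0$ eventually and $C_n=O(r_n^{-1})$. Since $\rho=\sigma$, we have $\Gamma=I-Q$, and so $\ell_0(L_{1,n},L_{2,n})=\Tr[QL_{2,n}]=O(r_n^{-1})$ by \eqref{eq:blocks}. Thus \eqref{eq:expand} becomes
\[
r_n^2\D{\rho_n}{\sigma_n}=\log r_n\,\Tr[r_nB_nG_n]+O(1).
\]
Write $r_nB_n=(r_nQ_n\rho_n)\rho_n^{-1}(r_n\rho_nQ_n)$. The rank is constant, so $\rho_n^{-1}\to\rho^{-1}$. Moreover,
\[
r_nQ_n\rho_n=Q_n(L_{1,n}-L_{2,n})+C_n\to Q(L_1-L_2).
\]
Together with $G=QGQ$, this proves (iii).

For the corollary, let $S_n$ be the left side of \eqref{eq:SB} and put $T_n=r_n\log r_n\,\Tr[N\rho_n]\ge0$. By (i), $S_n+T_n$ converges weakly. Under either of the two conditions in the corollary, $T_n$ is therefore tight. Since $T_n/\log r_n\wto\Tr A$ and $A\ge0$, it follows that $A=0$. So $S_n+T_n\wto\ell_0(L_1,L_2)$. If $T_n\to0$ in probability, this gives \eqref{eq:SB}. Conversely, if \eqref{eq:SB} holds, Lemma \ref{lem:prob} with $U_{n,K}=S_n$ and $T_{n,K}=T_n$ shows that $T_n\to0$ in probability.\qed

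\subsection{Proof of Proposition \ref{prop:pauli}}\label{pf:pauli}
By the central limit theorem and Skorokhod's theorem, we may assume that $\sqrt n(\bar\rho_n-\rho,\bar\sigma_n-\sigma)\to(W_\rho,W_\sigma)$ a.s. The projection onto the states is $\mathsf P(\bar\rho_n)=(\bar\rho_n-\mu_nI)_+$, where $\mu_n$ is chosen to make the trace one \cite{SGS}. Since $\Tr\bar\rho_n=1$, we have $0\le\mu_n\le\|\bar\rho_n-\rho\|_\infty$.

Consider a subsequence along which $\sqrt n\mu_n$ tends to some $\mu$. Put $H_n=\bar\rho_n-\mu_nI$, and let $\tilde N_n$ be its spectral projection on $(-\infty,\lambda/2)$. As in \eqref{eq:blocks},
\begin{equation}
\sqrt n\,\tilde N_nH_n\to-N(\mu I-W_\rho)N.\label{eq:lowblock}
\end{equation}
Since $\hat\rho_n=H_n+(-\tilde N_nH_n)_+$, it follows that
\[
\sqrt n(\hat\rho_n-\rho)\to L_1:=W_\rho-\mu I+\big(N(\mu I-W_\rho)N\big)_+.
\]
This limit is traceless, so $\mu$ solves \eqref{eq:mu}. By uniqueness, the whole sequence converges, and $NL_1N=(V_\rho)_-$. The same argument shows that $\sqrt n(\hat\sigma_n-\sigma)$ converges.

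Next we show that $V_\sigma$ is a.s.\ invertible on $\ker\sigma$. By hypothesis, $W_\sigma$ is a nondegenerate Gaussian on the traceless Hermitian matrices. Since $Q\ne I$, its compression to $\ker\sigma$ is a nondegenerate Gaussian on all Hermitian operators on that space. The eigenvalues $w_i$ of this compression therefore have a joint density. If $\mu=w_i$, then \eqref{eq:mu} gives $d\cdot w_i=\sum_{j\in J}(w_i-w_j)$ for some set $J$ with $i\notin J$ and $|J|<d$. This is one of finitely many nontrivial linear relations, so it has probability zero.

Now apply \eqref{eq:lowblock} to $\sigma$. Each negative eigenvalue of $V_\sigma$ yields an eigenvalue of $\hat\sigma_n$ of exact order $n^{-1/2}$. Each positive one eventually yields the eigenvalue $1/(nd)$. The two corresponding spectral projections tend to $Q-E$ and $E$, and the remaining eigenvalues stay away from zero. With $r_n=\sqrt n$, this gives $G_n\to(Q-E)+2E=Q+E$. Theorem \ref{thm:sing}(ii) gives the stated limit, since $E\le Q\le N$.

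Finally let $N\ne0$. The compression of $W_\rho$ to $\ker\rho$ is negative definite with positive probability. Then $(V_\rho)_-=0$ and the limit vanishes. It is also positive definite with positive probability. Then $\mu=0$ and $(V_\rho)_-$ is positive definite on $\ker\rho$. In that case the limit is negative if $Q\ne N$ and $E=0$, and it is positive if $Q=N$ and $E=Q$. Each of the events $E=0$ and $E=Q$ has positive probability, by the same reasoning, and is independent of $W_\rho$.\qed

\subsection{Proof of Proposition \ref{prop:iid}}\label{pf:iid}
Since $\EE\Tr[N\xi]=0$, we have $\xi N=0$ a.s.

\medskip\noindent\textbf{Part (i):}
Suppose first that $\Tr\sqrt\rho<\infty$. Define $\eta$ by $\eta v_j=\lambda_j^{-1/4}\xi v_j$ and $\eta N=0$. Since $\xi^2\le\xi$, its Hilbert--Schmidt norm satisfies $\EE\|\eta\|_2^2\le\Tr\sqrt\rho$. So $\eta$ obeys the central limit theorem in the Hilbert--Schmidt class. Right multiplication by $\rho^{1/4}$ maps that class continuously into the trace class, and $\xi=\eta\rho^{1/4}$. Hence $\sqrt n(\rho_n-\rho)$ converges weakly in trace norm.

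From now on, assume only this convergence. Changing one $\xi_i$ changes $\sqrt n\|\rho_n-\rho\|_1$ by at most $2/\sqrt n$. By the Efron--Stein inequality, these variables have bounded variances. They are also tight, so they are bounded in $L^2$.

Put $a_n:=\EE\,\D{\rho_n}{\rho_{2n}}$. We claim that $\sqrt n\,a_n\to0$. Write $\rho_{2n}=(\rho_n+\rho_n')/2$, where $\rho_n'$ is an independent copy of $\rho_n$. Since $\rho_n\le2\rho_{2n}$,
\begin{equation}
h_x(\rho_n,\rho_{2n})\le e^x\,\mathbf 1_{\{x<\log2\}}\,\|\rho_n-\rho_{2n}\|_1.\label{eq:dom}
\end{equation}
The pair $\sqrt n(\rho_n-\rho,\rho_{2n}-\rho)$ converges weakly and vanishes on $\ker\rho$. Apply Lemma \ref{lem:der}(i) with base pair $(\rho,\rho)$, together with the extended continuous mapping theorem. This gives $\sqrt n\,h_x(\rho_n,\rho_{2n})\to0$ in probability for almost every $x$. By \eqref{eq:dom} and the $L^2$ bound, the convergence also holds in mean. Dominated convergence in $x$ proves the claim.

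For $m\ge2n$, the pairs $(\rho_n,\rho_m)$ and $(\rho_n',\rho_m)$ have the same law. Apply \eqref{eq:donald} pathwise to the uniform ensemble on $\rho_n,\rho_n'$, with reference state $\rho_m$, and take expectations. We get
\[
\EE\,\D{\rho_n}{\rho_m}=a_n+\EE\,\D{\rho_{2n}}{\rho_m}.
\]
Iterating gives $\EE\,\D{\rho_n}{\rho_{2^kn}}=\sum_{j<k}a_{2^jn}$. Let $k\to\infty$. The strong law of large numbers in $\fT$, lower semicontinuity and Fatou's lemma yield
\[
\EE\,\D{\rho_n}{\rho}\le\sum_{j\ge0}a_{2^jn}\le\frac{\sup_{m\ge n}\sqrt m\,a_m}{(1-2^{-1/2})\sqrt n}=o(n^{-1/2}).
\]

The case $n=1$ shows that $\EE\,\D{\xi}{\rho}<\infty$. By \eqref{eq:donald}, $\EE\,\D{\xi}{\sigma}=\EE\,\D{\xi}{\rho}+\D{\rho}{\sigma}<\infty$. Lemma \ref{lem:lin}(i) now shows that $\zeta$ is a.s.\ defined, integrable and centered. By convexity, $\D{\rho_n}{\sigma}<\infty$ a.s. The same lemma and the linearity of $\ell$ give
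\[
\sqrt n\big(\D{\rho_n}{\sigma}-\D{\rho}{\sigma}\big)=\frac1{\sqrt n}\sum_{i\le n}\ell(\xi_i-\rho,0)+\sqrt n\,\D{\rho_n}{\rho}.
\]
The last term tends to zero in mean. The scalar central limit theorem and its converse finish the proof.

\medskip\noindent\textbf{Part (ii):}
If the second moment is finite, the central limit theorem holds in the Hilbert space $\fB_\rho$. Theorem \ref{thm:suff}(ii) then applies with $\sigma_n=\rho$.

Suppose that it is infinite, and let $P_k$ project onto the span of $v_1,\dots,v_k$. By monotonicity under compression and a finite-dimensional Taylor expansion,
\[
n\D{\rho_n}{\rho}\ge n\D{P_k\rho_nP_k}{P_k\rho P_k}\wto\tfrac12\|W_k\|_\rho^2,
\]
where $W_k$ is centered Gaussian with the covariance of $P_k\xi P_k$. Write $\|W_k\|_\rho^2=\sum_ib_ig_i^2$, with $b_i\ge0$ and independent standard normal $g_i$. Then
\[
\limsup_n\EE e^{-n\D{\rho_n}{\rho}}\le\prod_i(1+b_i)^{-1/2}\le\Big(1+\sum_ib_i\Big)^{-1/2}.
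\]
Since $\sum_ib_i=\EE\|P_k(\xi-\rho)P_k\|_\rho^2\to\infty$ as $k\to\infty$, the left side is zero.\qed

\appendices
\section{Proof of Lemma \ref{lem:der}}
We first show that $\ker(\rho-e^x\sigma)=\ker\sigma$ for all but countably many $x$. The inclusion $\supseteq$ holds because $\rho\ll\sigma$. For each $x$ at which it is strict, choose $y_x\in\ker(\rho-e^x\sigma)$ with $\sigma y_x\ne0$. For two such values $x\ne x'$,
\[
e^x\langle y_{x'},\sigma y_x\rangle=\langle y_{x'},\rho y_x\rangle=e^{x'}\langle y_{x'},\sigma y_x\rangle.
\]
So the nonzero vectors $\sigma^{1/2}y_x$ are pairwise orthogonal, and by separability there are at most countably many. Fix $x\ne0$ outside this set.

For (i), by \eqref{eq:lip} we may take $(X_n,Y_n)=(X,Y)$. Put $Z=\sgn(x)(\rho-e^x\sigma)$ and $H=\sgn(x)(X-e^xY)$. By \eqref{eq:Delta}, the quantity in question is
\[
q_n=\max_{0\le M\le I}\Tr\big[(M-\Pi_x)(t_n^{-1}Z+H)\big].
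\]
The choice $M=\Pi_x+\{QHQ>0\}$ gives $q_n\ge\psi(QHQ)$.

For the upper bound, let $M^{(n)}$ be a maximizer. Since $\Tr[(M-\Pi_x)Z]\le0$ for every admissible $M$, we have $q_n\le\Tr[(M^{(n)}-\Pi_x)H]$. Every subsequence of $M^{(n)}$ has a further subsequence with a weak$^*$ limit $M$, and $0\le M\le I$. Passing to the limit in $\Tr[M^{(n)}(Z+t_nH)]=\psi(Z+t_nH)$ gives $\Tr[MZ]=\psi(Z)$. Equivalently, $\Tr[(I-M)Z_+]=\Tr[MZ_-]=0$. So $M$ is the identity on the support of $Z_+$ and zero on the support of $Z_-$. Since $Q$ projects onto $\ker Z$, we get $M=\Pi_x+QMQ$. Hence $\Tr[(M-\Pi_x)H]\le\psi(QHQ)$. Therefore $q_n\to\psi(QHQ)=h_x(QXQ,QYQ)$.

For (ii), linearity of $\ell_x$ shows that the displayed quantity equals $\Delta_x(A,B)-t^{-1}\Delta_x(\rho^t,\sigma^t)$. By convexity, it is nonnegative and increases as $t\downarrow0$. The second term tends to zero by (i), because $Q(A-\rho)Q=Q(B-\sigma)Q=0$.\qed

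\section{Proof of Lemma \ref{lem:prob}}
Suppose that $T_{n,K}$ is negligible. For all $K,K',m$, the Portmanteau theorem gives
\[
\PP(V_{K'}>m+1)\le\liminf_n\PP(U_n>m+1)\le\PP(V_K\ge m)+\limsup_n\PP(T_{n,K}>1).
\]
Letting $K'$, $m$ and $K$ tend to infinity, in that order, shows that $V<\infty$ a.s. Also $\PP(U_n=\infty)\to0$. Then $U_n\wto V$ by \cite[Theorem 3.2]{Bil}.

Conversely, suppose that $V<\infty$ a.s.\ and $U_n\wto V$. Then $b_{n,K}:=\EE[\arctan U_n-\arctan U_{n,K}]$ satisfies $\lim_K\lim_nb_{n,K}=0$. The difference inside the expectation is nonnegative. It is at least some $c(m,\epsilon)>0$ when $|U_{n,K}|<m$ and $T_{n,K}>\epsilon$. Therefore
\[
\PP(T_{n,K}>\epsilon)\le\PP(|U_{n,K}|\ge m)+b_{n,K}/c(m,\epsilon).
\]
It follows that $\limsup_K\limsup_n\PP(T_{n,K}>\epsilon)\le\PP(|V|\ge m)$. Let $m\to\infty$.\qed

\section{Proof of Lemma \ref{lem:bkm}}
First let $\rho$ be a positive definite matrix, not necessarily normalized. Then $k_u(X)$ vanishes for large $|u|$, and $h_x(\rho+tX,\rho)=t\,k_u(X)$ when $t>0$ and $e^x=1+tu$. For small $t>0$, \eqref{eq:frenkel} gives
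\[
t^{-2}\D{\rho+tX}{\rho}=\int\frac{k_u(X)}{1+tu}\,du.
\]
The left side tends to $\frac12\Tr[XD[\log\rho](X)]$ by Taylor's theorem. This proves \eqref{eq:bkm} for matrices. For general $\rho$ and $XN=0$, compress to the span of $v_1,\dots,v_k$ and use monotone convergence on both sides.

If $XN\ne0$, choose a unit vector $v\in\ker\rho$ with $Xv\ne0$. Since $k_u(-X)=k_{-u}(X)$, we may assume that $\langle v,Xv\rangle\ge0$. For $y=v+u^{-1}Xv$ and $u\to\infty$, we have $\|y\|\to1$ and
\[
\langle y,(X-u\rho)y\rangle\ge u^{-1}\|Xv\|^2-O(u^{-2}).
\]
So the integral in \eqref{eq:bkm} diverges, as required.

Next put $a=\Tr[MX]$ and $b=\Tr[M\rho]$. By \eqref{eq:psi}, $k_u(X)\ge(\sgn(u)(a-ub))_+$. Integration gives $a^2\le b\|X\|_\rho^2$.

Finally, by \eqref{eq:lower} and the substitution $u=e^x-1$,
\[
\D{A}{\rho}\le2\int_{-1}^\infty k_{e^x-1}(A-\rho)\,dx\le2e\int_\RR k_u(A-\rho)\,du=e\|A-\rho\|_\rho^2.
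\]
This proves the last claim.\qed

\section{Proof of Lemma \ref{lem:lin}}
For (i), apply Lemma \ref{lem:der}(ii) with $B=\sigma$ and integrate over $x$. By monotone convergence and \eqref{eq:donald},
\begin{align*}
R(A,\sigma)&=\lim_{t\downarrow0}t^{-1}\big[(1-t)\D{\rho}{\sigma}+t\,\D{A}{\sigma}-\D{\rho^t}{\sigma}\big]\\
&=\lim_{t\downarrow0}\Big[\D{A}{\rho^t}+\frac{1-t}{t}\,\D{\rho}{\rho^t}\Big].
\end{align*}
Lower semicontinuity and the convexity bound $\D{A}{\rho^t}\le(1-t)\D{A}{\rho}$ give $\D{A}{\rho^t}\to\D{A}{\rho}$. This settles the case $\D{A}{\rho}=\infty$.

Otherwise $A\ll\rho$. Lemma \ref{lem:der}(i), with base pair $(\rho,\rho)$, then gives $t^{-1}h_x(\rho,\rho^t)\to0$ for almost every $x$. For $t\le1/2$, this function vanishes for $x\ge\log2$, and it is at most $2e^x$ by \eqref{eq:lip}. Hence $\D{\rho}{\rho^t}=o(t)$, and so $R(A,\sigma)=\D{A}{\rho}$. The formula for $\ell$ follows from \eqref{eq:exact}.

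For (ii), let $\rho\le c\sigma$. Then $\Pi_x\le I-Q$ for all $x$, and $\Pi_x=0$ for $x>\log c$. Also,
\[
0\le\Gamma\le c\int_0^\infty\sigma(\sigma+sI)^{-2}ds=c(I-Q).
\]
So both sides of the claimed identity are bounded linear functionals of $(I-Q)Y(I-Q)$. By density, it suffices to consider $Y$ supported on finitely many eigenvectors of $\sigma$ with positive eigenvalues.

For such $Y$ and small $t>0$, we have $\rho\le2c(\sigma+tY)$. Thus $\Delta_x(\rho,\sigma+tY)$ vanishes for $x>\log(2c)$, and it is at most $te^x\|Y\|_1$ elsewhere. By Lemma \ref{lem:der}(i) and dominated convergence, $R(\rho,\sigma+tY)=o(t)$. By \eqref{eq:exact}, $\ell(0,Y)$ is therefore the right derivative at zero of
\[
\D{\rho}{\sigma+tY}-\D{\rho}{\sigma}=t\Tr Y-\Tr\big[\rho\big(\log(\sigma+tY)-\log\sigma\big)\big].
\]
The difference of logarithms acts on a fixed finite-dimensional subspace. The resolvent formula for $D[\log\sigma]$ on that subspace shows that the derivative is $\Tr Y-\Tr[Y\Gamma]$.\qed

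\end{document}
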